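# A Short Proof of the Lasso Bound for Sparse Contextual CDF Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse contextual CDF regression is the task of recovering a mixture of $s$ out of $d$ known context-dependent cumulative distribution functions (CDFs) from $n$ samples. Azizzadenesheli, Lu, Makur, and Zhang showed that a functional lasso solves this task with error $O(\sqrt{s\log(d)/n})$ under a restricted eigenvalue condition. We give a short proof of their theorem. It moves one coordinate of the estimator slightly towards its true value and sums the resulting scalar inequalities. The only external result is Hoeffding's inequality, and neither the lasso basic inequality nor the Karush-Kuhn-Tucker conditions are invoked. For the same estimator, the proof lowers the leading constant from $6$ to $5/2$ and the cone parameter in the hypothesis from $3$ to $5/3$. It also yields their elastic net and random design bounds, the latter without matrix concentration.

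## 1 Introduction

The empirical CDF of a single observation is an unbiased estimate of the CDF from which that observation was drawn. Zhang et al. (2024) used this fact to estimate context-dependent CDFs by ridge regression onto $d$ basis functions. Subsequently, Azizzadenesheli et al. (2024) treated the case where only $s$ basis functions are relevant. Their main theorem (Theorem 1 of that paper) states that the lasso then has error of order $\sqrt{s\log(d)/n}$.

In this paper, we give a simpler proof of that theorem. The original argument compares the values of the objective at the estimator and at the true parameter, and then estimates the noise and penalty terms separately. We instead move a single coordinate of the estimator slightly towards its true value. Such a move cannot lower the objective, and this fact bounds the corresponding term of the squared error directly. Summing over the coordinates gives the theorem.

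### 1.1 Outline

Section 1.2 describes the model and Section 2 reviews earlier proofs. Section 3 states the results and identifies what has been simplified. Section 4 contains the complete proof of the main theorem. Notation is collected in Appendix A, and the extensions to random design and to the elastic net are proved in Appendices B and C.

### 1.2 Model and Setup

We adopt the model of Azizzadenesheli et al. (2024). Let $\mathcal X$ be a context space and let $\mathfrak m$ be a probability measure on $S\subseteq\mathbb R$. A known measurable map $\Phi:\mathcal X\times\mathbb R\to[0,1]^d$ is given, such that each component of $\Phi(x,\cdot)$ is the CDF of an $S$-valued random variable. The unknown parameter $\theta_*\in\mathbb R^d$ is a probability vector with support $S_*$ of size $s$. We observe $(x^{(j)},y^{(j)})$ for $j\in[n]$, write $\Phi_j=\Phi(x^{(j)},\cdot)$, and distinguish two settings:

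- **Fixed design.** The contexts are deterministic. The responses are independent, and $y^{(j)}$ has CDF $\theta_*^\top\Phi_j$.
- **Random design.** The contexts are independent but need not share a distribution. Given the contexts, the responses follow the fixed design model.

Let $\mathrm I_y(t)=\mathbb 1\{t\ge y\}$, and define

$$
U_n=\frac1n\sum_{j=1}^n\int_S\Phi_j\Phi_j^\top\,d\mathfrak m,
\qquad
b=\frac1n\sum_{j=1}^n\int_S \mathrm I_{y^{(j)}}\Phi_j\,d\mathfrak m .
$$

The Gramian matrix $U_n$ is positive semidefinite. Under random design, we write $\Sigma_n=\mathbb E[U_n]$. The least squares loss is the quadratic

$$
L(\theta)=\frac1n\sum_{j=1}^n\int_S\big(\mathrm I_{y^{(j)}}-\theta^\top\Phi_j\big)^2d\mathfrak m
=\theta^\top U_n\theta-2b^\top\theta+L(0). \tag{1}
$$

A *lasso estimator* $\hat\theta_\lambda$ is any minimizer of $L(\theta)+\lambda\|\theta\|_1$ over $\mathbb R^d$. An *elastic net estimator* $\hat\theta_{\lambda,\lambda_2}$ minimizes the same objective with $\lambda_2\|\theta\|^2$ added.

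## 2 Related Work

The only earlier proof of the main theorem that we know is that of Azizzadenesheli et al. (2024, Section 4). It adapts the *basic inequality* argument for linear regression, which goes through a comparison of two objective values. That argument appears in Bickel et al. (2009), who introduced the restricted eigenvalue condition, and remains the standard exposition (Wainwright, 2019, Chapter 7; Lu, 2026).

A second line of work starts from the Karush-Kuhn-Tucker (KKT) conditions and obtains better constants (Ye & Zhang, 2010; Koltchinskii et al., 2011; Dalalyan et al., 2017). This line is the closest to ours. The sign of our inequality (5) outside $S_*$ is the property behind the sign-restricted cones of Ye & Zhang (2010). Our inequality (6) is the quadratic-loss form of Huang et al. (2013, Lemma 3.1), which is derived there from the KKT conditions. We claim neither inequality as new. Differentiating along a segment, which is how we reach them, is also a classical device in optimization.

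Two further ideas are borrowed. Bunea et al. (2010) analyzed sparse mixtures of densities by viewing the loss as a quadratic whose linear coefficient is a sample mean, and applying Hoeffding's inequality to that mean. We read (1) in the same way. The entrywise comparison of Gramian matrices in Appendix B follows van de Geer & Bühlmann (2009, Section 10.1).

## 3 Main Results

### 3.1 Lasso

The results rely on the usual conditioning assumption.

**Definition 1** (Restricted eigenvalue condition). *For $\gamma\ge0$, let $C_\gamma(S_*)$ be the set of $v\in\mathbb R^d$ with $\|[v]_{S_*^c}\|_1\le\gamma\|[v]_{S_*}\|_1$. We say that a symmetric matrix $A$ satisfies the $(\kappa,\gamma)$-restricted eigenvalue condition if $v^\top Av\ge\kappa\|v\|^2$ for every $v\in C_\gamma(S_*)$.*

**Theorem 1** (Lasso fixed design upper bound). *Let $\delta\in(0,1)$, $\kappa>0$, and $\lambda=4\sqrt{(2/n)\log(2d/\delta)}$. Under fixed design, suppose that $U_n$ satisfies the $(\kappa,5/3)$-restricted eigenvalue condition. Then, with probability at least $1-\delta$, every lasso estimator obeys*

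$$
\big\|\hat\theta_\lambda-\theta_*\big\|_{U_n}\le\frac52\sqrt{\frac{2s}{\kappa n}\log\Big(\frac{2d}{\delta}\Big)}
\quad\text{and}\quad
\big\|\hat\theta_\lambda-\theta_*\big\|\le\frac{5}{2\kappa}\sqrt{\frac{2s}{n}\log\Big(\frac{2d}{\delta}\Big)} . \tag{2}
$$

Theorem 1 of Azizzadenesheli et al. (2024) uses the same $\lambda$, assumes the $(\kappa,3)$-restricted eigenvalue condition, and concludes (2) with $6$ in place of $5/2$. Since $C_{5/3}(S_*)\subseteq C_3(S_*)$, our statement implies theirs in full.

The constant $5/2$ cannot be lowered below $2$. Indeed, take $d=1$, $S=[0,1]$, and $\Phi(x,\cdot)=\mathrm I_0$. Then $\kappa=1$ and $L(\theta)=(1-\theta)^2$, so the error equals $\lambda/2$ whenever $\lambda\le2$.

Conditioning on the contexts gives the random design version.

**Theorem 2** (Lasso random design upper bound). *Let $\delta,\kappa,\lambda$ be as in Theorem 1 and let $\delta'\in(0,1-\delta)$. Under random design, suppose that $\Sigma_n$ satisfies the $(\kappa,5/3)$-restricted eigenvalue condition and that $n\ge(4/\kappa^2)\min\{d,8s\}^2\log(d/\delta')$. Then, with probability at least $1-\delta-\delta'$, the bounds (2) hold with $\kappa/2$ in place of $\kappa$.*

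This implies Theorem 2 of Azizzadenesheli et al. (2024), which requires $n\ge(32d^2/\kappa^2)\log(d/\delta')$.

### 3.2 Elastic Net

The $\ell^2$-penalty only changes the matrix in (1), so the same proof applies.

**Theorem 3** (Elastic net upper bounds). *Let $\delta,\lambda$ be as in Theorem 1, let $\kappa\ge0$ and $\lambda_2>0$, and set*

$$
\gamma=\frac53+\frac{8\lambda_2}{3\lambda},\qquad R=\frac58\lambda\sqrt s+\lambda_2 .
$$

*(i) Under fixed design, suppose that $U_n$ satisfies the $(\kappa,\gamma)$-restricted eigenvalue condition. Then, with probability at least $1-\delta$,*

$$
\big\|\hat\theta_{\lambda,\lambda_2}-\theta_*\big\|_{U_n+\lambda_2I_d}\le\frac{R}{\sqrt{\kappa+\lambda_2}}
\quad\text{and}\quad
\big\|\hat\theta_{\lambda,\lambda_2}-\theta_*\big\|\le\frac{R}{\kappa+\lambda_2}. \tag{3}
$$

*(ii) Under random design, suppose that $\Sigma_n$ satisfies this condition with $\kappa>0$, and that $n\ge(4/\kappa^2)\min\{d,(1+\gamma)^2s\}^2\log(d/\delta')$ for some $\delta'\in(0,1-\delta)$. Then, with probability at least $1-\delta-\delta'$, the bounds (3) hold with $\kappa/2$ in place of $\kappa$.*

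Theorems 3 and 4 of Azizzadenesheli et al. (2024) have the larger values $\gamma=3+4\lambda_2/\lambda$ and $R=(3\lambda/2+2\lambda_2)\sqrt s$, so they follow as well. Their $\tilde O(\sqrt s/\sqrt[4]{n})$ bounds are the special cases $\lambda_2=3\lambda/4-2\kappa$ and $\lambda_2=3\lambda/4-\kappa$, respectively. We do not revisit their separate results on the Dantzig selector and the minimax lower bound.

### 3.3 Comparison to Earlier Proofs

Firstly, the original deterministic argument expands the squared error, expands and rearranges the basic inequality, applies Hölder's inequality to the noise, and decomposes a difference of $\ell^1$-norms (Azizzadenesheli et al., 2024, Equations 14 to 20). Here, one perturbation of one coordinate replaces these four steps.

Secondly, the original concentration lemma studies centered inner products, conditions on a filtration, and confines the summands to $[-1,1]$. Here, we only observe that each entry of $b$ is an average of independent $[0,1]$-valued variables. For random design, the same observation about the entries of $U_n$ replaces the matrix Hoeffding inequality of Tropp (2012).

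Finally, one could transplant the KKT argument from Section 2 to this model and obtain the same constants as ours. That route first characterizes the minimizer by subdifferential calculus, and then converts statements about its signs and zeros into statements about the error. By perturbing directly towards $\theta_*$, we skip the characterization and never consider the signs or zeros of the estimator. This is a smaller saving than the one over the original proof, as both arguments are first-order in nature.

## 4 Proof of Lasso Fixed Design Upper Bound

We use Hoeffding's inequality in the following form (Hoeffding, 1963, Theorem 1). If $W$ is the average of $n$ independent $[0,1]$-valued random variables and $u>0$, then each of the events $W-\mathbb E[W]\ge u$ and $\mathbb E[W]-W\ge u$ has probability at most $e^{-2nu^2}$.

*Proof of Theorem 1.* Let $\tau=\lambda/8=\sqrt{\log(2d/\delta)/(2n)}$. Each entry of $b$ is an average of $n$ independent $[0,1]$-valued variables. Since $\mathbb E[\mathrm I_{y^{(j)}}(t)]=\theta_*^\top\Phi_j(t)$, we have $\mathbb E[b]=U_n\theta_*$. By Hoeffding's inequality and the union bound,

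$$
\|b-U_n\theta_*\|_\infty\le\tau \tag{4}
$$

with probability at least $1-2de^{-2n\tau^2}=1-\delta$. Assume (4) from now on.

Let $\Delta=\hat\theta_\lambda-\theta_*$. Fix $i\in[d]$ and $h\in(0,1)$, and subtract $h[\Delta]_i$ from the $i$th coordinate of $\hat\theta_\lambda$. The $\ell^1$-norm grows by at most $h|[\Delta]_i|$. If $i\notin S_*$, the coordinate is multiplied by $1-h$, so the norm in fact falls by $h|[\Delta]_i|$. Accordingly, let $\sigma_i=1$ for $i\in S_*$ and $\sigma_i=-1$ otherwise. The objective cannot decrease, so (1) gives

$$
0\le-2h[\Delta]_i\big[U_n\hat\theta_\lambda-b\big]_i+h^2[\Delta]_i^2[U_n]_{i,i}+8\tau\sigma_ih\,|[\Delta]_i| .
$$

Dividing by $2h$ and letting $h\to0$, we obtain

$$
[\Delta]_i\big[U_n\hat\theta_\lambda-b\big]_i\le4\tau\sigma_i\,|[\Delta]_i| . \tag{5}
$$

By (4), replacing $b$ with $U_n\theta_*$ increases the left side of (5) by at most $\tau|[\Delta]_i|$. Summing over $i$ therefore yields

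$$
0\le\Delta^\top U_n\Delta\le5\tau\big\|[\Delta]_{S_*}\big\|_1-3\tau\big\|[\Delta]_{S_*^c}\big\|_1 . \tag{6}
$$

In particular, $\Delta\in C_{5/3}(S_*)$, and so

$$
\kappa\|\Delta\|^2\overset{(a)}{\le}\|\Delta\|_{U_n}^2\overset{(b)}{\le}5\tau\sqrt s\,\|\Delta\| ,
$$

where (a) is the restricted eigenvalue condition and (b) follows from (6) and the Cauchy-Schwarz inequality. The outer terms give $\|\Delta\|\le5\tau\sqrt s/\kappa$, and then (b) gives $\|\Delta\|_{U_n}\le5\tau\sqrt{s/\kappa}$. These are the bounds (2). ∎

## 5 Conclusion

We derived the lasso bound for sparse contextual CDF regression from Hoeffding's inequality and a perturbation of one coordinate, with a smaller constant and a weaker hypothesis than before. Since each coordinate only moves towards its true value, the proof applies unchanged when the objective is minimized over any box containing $\theta_*$, such as $[0,1]^d$. Our argument places the best constant in (2) between $2$ and $5/2$, and we leave its exact value for future work.

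## A Notation

We write $[n]=\{1,\dots,n\}$ and $S_*^c=[d]\setminus S_*$. Entries of vectors and matrices are $[v]_i$ and $[A]_{i,k}$, and $[v]_T$ is the restriction of $v$ to the index set $T$. The Euclidean norm is $\|v\|$, and $\|v\|_A=\sqrt{v^\top Av}$ for positive semidefinite $A$. The identity matrix is $I_d$. Integrals act entrywise, logarithms are natural, and $\tilde O(\cdot)$ hides logarithmic factors.

## B Proof of Lasso Random Design Upper Bound

We first transfer the restricted eigenvalue condition from $\Sigma_n$ to $U_n$.

**Lemma 1** (Entrywise transfer). *Let $\kappa>0$, $\gamma\ge0$, $\delta'\in(0,1)$, and $q=\min\{d,(1+\gamma)^2s\}$. Suppose that $\Sigma_n$ satisfies the $(\kappa,\gamma)$-restricted eigenvalue condition and that $n\ge(4q^2/\kappa^2)\log(d/\delta')$. Then $U_n$ satisfies the $(\kappa/2,\gamma)$-restricted eigenvalue condition with probability at least $1-\delta'$.*

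*Proof of Lemma 1.* Let $D=\Sigma_n-U_n$ and $u=\kappa/(2q)$. Consider the $d^2$ inequalities $[D]_{i,i}\le u$ for $i\in[d]$ and $\pm[D]_{i,k}\le u$ for $i<k$. Each entry of $U_n$ is an average of $n$ independent $[0,1]$-valued variables. By Hoeffding's inequality, the probability that at least one of the inequalities fails is at most

$$
d^2e^{-2nu^2}\le d^2(\delta'/d)^2\le\delta'.
$$

When they all hold, every $v\in C_\gamma(S_*)$ satisfies

$$
v^\top U_nv=v^\top\Sigma_nv-v^\top Dv\overset{(a)}{\ge}\kappa\|v\|^2-u\|v\|_1^2\overset{(b)}{\ge}\frac\kappa2\|v\|^2,
$$

where (a) uses the hypothesis on $\Sigma_n$ and the entrywise bounds, and (b) uses $\|v\|_1\le\sqrt d\,\|v\|$ together with $\|v\|_1\le(1+\gamma)\|[v]_{S_*}\|_1\le(1+\gamma)\sqrt s\,\|v\|$. ∎

*Proof of Theorem 2.* Since $(1+5/3)^2\le8$, Lemma 1 shows that $U_n$ satisfies the $(\kappa/2,5/3)$-restricted eigenvalue condition with probability at least $1-\delta'$. This event depends only on the contexts. Conditionally on any contexts for which it occurs, Theorem 1 applies with $\kappa/2$ and fails with probability at most $\delta$. ∎

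## C Proof of Elastic Net Upper Bounds

*Proof of Theorem 3.* For (i), let $\tau=\lambda/8$, $A=U_n+\lambda_2I_d$, and $\Delta=\hat\theta_{\lambda,\lambda_2}-\theta_*$. By (1), the elastic net objective is the lasso objective with $A$ in place of $U_n$. Hence, the perturbation leading to (5) gives

$$
[\Delta]_i\big[A\hat\theta_{\lambda,\lambda_2}-b\big]_i\le4\tau\sigma_i\,|[\Delta]_i| .
$$

On the event (4), we have $|[b-A\theta_*]_i|\le\tau+\lambda_2[\theta_*]_i$. Moreover, $\sum_i[\theta_*]_i|[\Delta]_i|\le\|[\Delta]_{S_*}\|_\infty$ because $\theta_*$ is a probability vector supported on $S_*$. Replacing $b$ with $A\theta_*$ and summing over $i$, we obtain

$$
0\le\|\Delta\|_A^2\le5\tau\big\|[\Delta]_{S_*}\big\|_1+\lambda_2\big\|[\Delta]_{S_*}\big\|_\infty-3\tau\big\|[\Delta]_{S_*^c}\big\|_1 . \tag{7}
$$

Since $\gamma=(5\tau+\lambda_2)/(3\tau)$, it follows that $\Delta\in C_\gamma(S_*)$. Therefore,

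$$
(\kappa+\lambda_2)\|\Delta\|^2\overset{(a)}{\le}\|\Delta\|_A^2\overset{(b)}{\le}\big(5\tau\sqrt s+\lambda_2\big)\|\Delta\|=R\,\|\Delta\| ,
$$

where (a) uses the restricted eigenvalue condition on $U_n$ and (b) follows from (7). The outer terms give the second bound in (3), and substituting it into (b) gives the first.

For (ii), Lemma 1 shows that $U_n$ satisfies the $(\kappa/2,\gamma)$-restricted eigenvalue condition with probability at least $1-\delta'$. Applying (i) conditionally on the contexts completes the proof. ∎
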